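# The limiting spectrum determines the local limit of sparse inhomogeneous random graphs with monotone or analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join $N$ vertices independently with probabilities $\lambda f(w_i,w_j)/N$, where $f$ is bounded. The limiting spectral measure $\mu_\lambda$ is a function of the local weak limit of the graph. We prove the converse, at every fixed $\lambda>0$, under a tameness condition on the vertices of high degree: two tame models have the same $\mu_\lambda$ if and only if they have the same local limit. Every bounded monotone kernel is tame, with no continuity assumption and for any weight law. So are analytic kernels on compact sets, kernels of finite rank, and positive Hölder kernels on a cube whose degree function has finitely many maxima, each of finite order. Tameness can be dropped when the largest expected degree in both models is below $1/\mathrm e$. For all bounded kernels and all $\lambda$, the local limit is determined by the laws of a diagonal resolvent entry. In contrast, the dense limit does not determine the law of the expected degree, even for kernels of rank two.

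## 1. Introduction

In the inhomogeneous random graph of Bollobás, Janson and Riordan [BJR], vertices carry weights and edges appear independently with probabilities $\lambda f(w_i,w_j)/N$. The graph converges locally to a multitype Poisson tree. By Bordenave and Lelarge [BL], its eigenvalue distribution converges to the expected spectral measure $\mu_\lambda$ of that tree.

Avena, Hazra and Malhotra [AHM] described how $\mu_\lambda$ depends on the kernel. They expressed its moments through homomorphism densities of trees, and extended the resolvent equation of Khorunzhy, Shcherbina and Vengerovsky [KSV]. They also showed that $\mu_\lambda$ tends, as $\lambda\to\infty$, to the dense limit $\mu_f$ of [CHHS, Zhu].

This article asks how much of the inhomogeneity can be recovered from $\mu_\lambda$. The question matters whenever a model is fitted to a network through its eigenvalue distribution, as in [SFM]. At best one can recover the local limit, or equivalently all tree densities. Kernels with equal tree densities are called *fractionally isomorphic*. See Grebík and Rocha [GR], and Hladký, Hng and Limbach [HHL] for the link with branching processes.

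There are reasons to expect much less. The $2k$-th moment of $\mu_\lambda$ is one linear combination of exponentially many tree densities, and almost every tree has a cospectral mate [Sch]. The closest earlier positive result we know of concerns the dense limit of a rank-one kernel, where the weight law can be computed one moment at a time [CHHS]. The moment method of [BCL] uses individual subgraph counts, which the eigenvalues do not supply. The inverse problem in [BKN] concerns a different object, the spectrum of the integral operator with kernel $f$.

**Brief summary of the results.** Theorem 2.1 shows that, among tame models, $\mu_\lambda$ at a single $\lambda$ determines the whole local limit. Tameness only concerns the weights of vertices of very high degree. It holds for the Chung–Lu, generalised random graph and Norros–Reittu kernels with arbitrary weight laws. Theorem 2.2 removes the condition for small degrees. Theorem 2.3 shows that the resolvent functional of [KSV, AHM] determines the local limit of every bounded kernel. Whether $\mu_\lambda$ itself does so for all bounded kernels and all $\lambda$ remains open.

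The proof uses the far tail of $\mu_\lambda$. A vertex of large degree $D$ creates an eigenvalue whose square satisfies
$$\rho=D+H_1\rho^{-1}+H_2\rho^{-2}+\cdots,$$
where the integers $H_j$ count closed walks in its branches. We read this as a digit expansion. The digits are as large as the base, so carries occur, and they fluctuate with the unknown weight of the vertex. We plant three branches that can be recognised in spite of both effects. Two of them rule out the carries, and the third carries a sample of the limiting tree.

The link between large degrees and large eigenvalues is well known [KS, BBK, ADK]. Our version of it uses the star decomposition of Krivelevich and Sudakov [KS] and, following Hiesmayr and McKenzie [HM], exact Perron vectors of balls.

**Outline.** Section 2 contains the setting, the results and examples. Section 3 shows that the joint law of the closed walk counts at the root determines the law of the tree. Section 4 extracts enough of this joint law from $\mu_\lambda$. Two auxiliary estimates are proved in the Appendix.

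## 2. Setting and main results

### 2.1. Model

A *model* is a pair $(f,\mu_w)$ satisfying the following assumption.

**A.1 Connectivity function.** $(X,\mu_w)$ is a standard probability space, and $f:X^2\to[0,\infty)$ is symmetric, measurable and bounded.

Fix $\lambda>0$. The graph $\mathbb G_N$ has independent weights $w_1,\dots,w_N$ with law $\mu_w$, and edge probabilities $\lambda f(w_i,w_j)/N\wedge1$. For continuous $f$, the deterministic weights of [AHM] give the same limits. Put $d_f(x)=\int f(x,y)\,\mu_w(dy)$.

In the local limit, the root has a type drawn from $\mu_w$. The types of the children of a vertex of type $x$ form a Poisson process of intensity $\lambda f(x,y)\mu_w(dy)$. Let $\mathcal L_\lambda$ be the law of this rooted tree with the types forgotten, and let $\mathbf A$ be its adjacency operator.

The limiting spectral measure $\mu_\lambda$ of $\mathbb G_N$, with eigenvalues scaled by $\lambda^{-1/2}$, is the expected spectral measure of $\lambda^{-1/2}\mathbf A$ at the root $o$. The resolvent functional of [AHM] has the limit
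$$G_\lambda(u,z)=\mathbb E\exp\big(\mathrm iu\,\langle\delta_o,(\lambda^{-1/2}\mathbf A-z)^{-1}\delta_o\rangle\big).$$

For a finite tree $F$, let $\hom(F,f,\mu_w)=\int\prod_{ab\in E(F)}f(x_a,x_b)\prod_a\mu_w(dx_a)$. Counting closed walks gives
$$\int x^{2k}\,\mu_\lambda(dx)=\sum_{|E(F)|\le k}c_k(F)\,\lambda^{|E(F)|-k}\hom(F,f,\mu_w),\tag{2.1}$$
with universal coefficients $c_k(F)\ge0$. The odd moments vanish, and Carleman's condition holds [AHM].

Call $S\subset X$ *invariant* if $f=0$ almost everywhere on $S\times S^c$. If $d_f$ is not almost everywhere zero on $S$, let $\pi_{S,D}$ be the probability measure proportional to $\mathbf 1_S\,d_f^D\,\mu_w$. Up to bounded factors, this is the law of the weight of a vertex in $S$ conditioned to have degree $D$.

An *analytic family* is a set $\{g(\xi):\xi\in\Xi\}\subset L^1(\mu_w)$, where $\Xi$ is a compact, possibly empty, subset of a Euclidean space and $g$ is real-analytic near $\Xi$. We call $f(x,\cdot)$ the *row* of $x$.

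**A.2 Tameness.** For every such invariant set $S$ there are $\gamma>0$, $r<\infty$ and an analytic family $\mathcal G$ with the following property. For every $D$ in a set of integers of density one, some set $\mathcal S_D\subset L^1(\mu_w)$ with at most $r$ elements satisfies
$$\pi_{S,D}\big\{x:\ \operatorname{dist}_{L^1}\big(f(x,\cdot),\,\mathcal G\cup\mathcal S_D\big)>D^{-\gamma}\big\}\le \mathrm e^{-D^\gamma}.$$

### 2.2. Main results

In the statements, primes refer to a second model $(f',\mu'_w)$ on a space $X'$.

**Theorem 2.1 (The spectrum determines the local limit).** *Let both models satisfy A.1 and A.2, and let $\lambda>0$. The following are equivalent:*

1. $\mu_\lambda=\mu'_\lambda$;
2. $\mathcal L_\lambda=\mathcal L'_\lambda$;
3. $\hom(F,f,\mu_w)=\hom(F,f',\mu'_w)$ *for every finite tree $F$.*

**Theorem 2.2 (Small degrees).** *The same equivalence holds under A.1 alone if $\lambda\|d_f\|_\infty<1/\mathrm e$ and $\lambda\|d_{f'}\|_\infty<1/\mathrm e$.*

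**Theorem 2.3 (The resolvent functional).** *Let both models satisfy A.1, and let $\lambda>0$. Then $\mathcal L_\lambda=\mathcal L'_\lambda$ if and only if $G_\lambda(u,\mathrm iy)=G'_\lambda(u,\mathrm iy)$ for all $u\in(0,1]$ and $y>0$.*

The expected number of root-preserving embeddings of a rooted tree $F$ into the local limit is $\lambda^{|E(F)|}\hom(F,f,\mu_w)$. So (2) implies (3), and (3) implies (1) by (2.1). It remains to prove that (1) implies (2).

**Corollary 2.4 (Recovery of the kernel).** *Under the assumptions of Theorem 2.1 or 2.2, suppose that $d_f$ and $d_{f'}$ are injective and that $\mu_\lambda=\mu'_\lambda$. Then the models agree almost everywhere after a measure-preserving relabelling of the weights.*

*Proof.* Label each weight by its degree. The densities of stars are the moments of $d_f$ under $\mu_w$. The densities of double stars are the mixed moments of $(d_f(x),d_f(y))$ under $f(x,y)\mu_w(dx)\mu_w(dy)$. Both measures are therefore the same for the two models. ∎

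### 2.3. Examples

**Example 1: Monotone kernels.** Let $X\subset\mathbb R$, and let $f$ be bounded and nondecreasing in each variable. Then A.2 holds for every $\mu_w$. This covers $xy\wedge1$, $xy/(1+xy)$ and $1-\mathrm e^{-xy}$ on $[0,\infty)$, as well as threshold kernels.

To check it, note that $\|f(x,\cdot)-f(x',\cdot)\|_1=|d_f(x)-d_f(x')|$. The function $\Lambda(s)=\log\int_Sd_f^s\,d\mu_w$ is convex, and $\Lambda'$ is bounded on $[1,\infty)$. For $s=L^{3/4}$ it follows that
$$\sum_{L\le D<2L}\big(\Lambda'(D+s)-\Lambda'(D-s)\big)=O(s).$$
So all but $O(L^{7/8})$ of the terms are at most $L^{-1/8}$. For these $D$, Chernoff's bound with parameter $\pm s$ gives
$$\pi_{S,D}\big(|\log d_f-\Lambda'(D)|>2L^{-1/8}\big)\le2\mathrm e^{-L^{5/8}}.$$
Take $\gamma=1/9$ and $\mathcal G=\emptyset$, and let $\mathcal S_D$ consist of one row from outside this event.

**Example 2: Analytic kernels and finite rank.** Let $X\subset\mathbb R^q$ be compact, and let $f$ be real-analytic near $X^2$. Then the rows form an analytic family, so A.2 holds for every $\mu_w$. It also holds for bounded kernels of finite rank, whose rows lie in a ball of a finite-dimensional space. This covers logistic latent space models, random dot product graphs and degree-corrected block models with bounded weights.

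**Example 3: Hölder kernels.** Let $\mu_w$ be Lebesgue measure on $[0,1]^q$, and let $f>0$ be Hölder continuous. Suppose that
$$d_f(x)\le\max d_f-c\operatorname{dist}(x,Z)^p\tag{2.2}$$
for a finite set $Z$ and some $c,p>0$. We have $\int d_f^D\ge D^{-C}(\max d_f)^D$. Hence the set where $\operatorname{dist}(x,Z)>D^{-1/(2p)}$ has $\pi_{X,D}$-measure at most $\mathrm e^{-c'\sqrt D}$. So A.2 holds with $\mathcal S_D$ the set of rows of $Z$.

Condition (2.2) is generic. For any positive Hölder kernel $f$, it holds for $f(x,y)+\langle a,x+y\rangle$ for almost every $a\in[0,\infty)^q$. Indeed, $\Phi(a)=\max_x(d_f(x)+\langle a,x\rangle)$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $a$ there are $x_a$ and $C$ with $\Phi(a+v)\le\Phi(a)+\langle v,x_a\rangle+C|v|^2$ for all $v$. Taking $v=(x-x_a)/(2C)$ gives (2.2) with $p=2$.

**Example 4: Failure in the dense limit.** Let $\eta_1,\eta_2$ be compactly supported laws on $[0,\infty)$ with mean one. Take two classes of mass $1/2$ with these weight laws. Put $f=2xy$ between the classes and $f=0$ within them. This kernel has rank two, and $d_f(x)=x$.

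The $2k$-th moment of $\mu_f$ is the sum of $\hom(F,f,\mu_w)$ over rooted plane trees with $k$ edges [Zhu, AHM]. These trees correspond to non-crossing partitions $\pi$ of $[k]$. Vertices at even depth give the blocks of $\pi$, those at odd depth give the blocks of its Kreweras complement $\mathrm{Kr}(\pi)$, and degrees become block sizes. The moment is therefore
$$\sum_{\pi}\prod_{V\in\pi}\int x^{|V|}\eta_1(dx)\prod_{V\in\mathrm{Kr}(\pi)}\int x^{|V|}\eta_2(dx).$$
This is the $k$-th moment of $\mathrm{MP}\boxtimes\eta_1\boxtimes\eta_2$, where MP is the standard free Poisson law [NS, Lectures 12 and 14].

Let $\eta=\frac12(\delta_{1/2}+\delta_{3/2})$. The pairs $(\eta,\eta)$ and $(\eta\boxtimes\eta,\delta_1)$ have the same $\mu_f$ but different laws of $d_f$. By Theorem 2.1, their measures $\mu_\lambda$ differ for every $\lambda\in(0,\infty)$.

## 3. Closed walks at the root: Proof of Theorem 2.3

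### 3.1. Notation

We place both models on $Y=X\sqcup X'$, with the measure $m=\mu_w+\mu'_w$. Let $\kappa$ equal $\lambda f$ on $X^2$, $\lambda f'$ on $X'^2$, and zero elsewhere. From now on primes no longer refer to the second model. Put
$$\Gamma\phi(x)=\int\kappa(x,y)\phi(y)\,m(dy),\qquad d=\Gamma1,\qquad \ell=\Gamma \mathrm e^{-d}.$$
Thus $d$ is the expected number of children, and $\ell$ is the expected number of children that are leaves. We have $\mathrm e^{-\|d\|_\infty}d\le\ell\le d$. Let $P_x$ be the law of the tree with root type $x$.

For a rooted tree $T$, let $B_R$ be the ball of radius $R$ about the root, and $Z_j$ the size of generation $j$. Let $M_j$ be the number of closed walks of length $2j$ from the root. A *branch* is the subtree $T_v$ of a child $v$ of the root. Define the formal series
$$h_T=\sum_{j\ge0}M_jt^j,\qquad H_T=\sum_{v\text{ child of the root}}h_{T_v}.$$
A subscript $j$ on a series denotes its coefficient of $t^j$. If $c_v$ is the number of children of $v$, then
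$$h=\frac1{1-tH},\qquad H_0=Z_1,\qquad H_1=Z_2,\qquad H_2=\sum_{v\text{ child of the root}}c_v^2+Z_3.\tag{3.1}$$

For finite $T$, the $M_j$ are the moments of the spectral measure $\nu_T$ of $\mathbf A^2$ at the root. This measure is supported in $[0,|E(T)|]$. It is also supported in $[0,4\Delta]$ if every vertex has at most $\Delta$ children. Since $M_{j+1}$ depends only on $B_{j+1}$, for any $T$ we have
$$M_{j+1}\le4\Delta M_j\quad\text{if all vertices of }B_j\text{ have at most }\Delta\text{ children}.\tag{3.2}$$

**Lemma 3.1 (Large degrees are expensive).** *Fix $R$, $q$ and $0<\varepsilon<c$. There is a constant $C$ such that:*

(a) *$P_x(|B_R|>s)\le C\mathrm e^{-s/C}$ for all $x$ and $s$.*

(b) *Take at most $n^q$ independent trees with arbitrary root types. The probability that their vertices of depth at most $R$ with at least $\varepsilon n$ children have at least $cn$ children in total is at most $C^nn^{-cn}$.*

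The proof is in the Appendix.

### 3.2. Splitting off a branch

Let $\mathcal Z$ be the set of bounded measurable $\phi$ for which the signed measure $\int\phi(x)P_x(H\in\cdot)\,m(dx)$ vanishes. A *cylinder* is a set of series defined by finitely many coefficients.

**Proposition 3.2.** *If $\phi\in\mathcal Z$ and $\mathcal C$ is a cylinder, then $\phi\cdot\Gamma P_\cdot(H\in\mathcal C)\in\mathcal Z$.*

*Proof.* Fix $k\ge2$ and polynomials $A,B$ with nonnegative integer coefficients and $A_0=0$. Put
$$a_n(y)=P_y(H\equiv n+A\bmod t^k),\qquad e_n=\int\phi(x)\,P_x(H\equiv B\bmod t^{k+1})\,\Gamma a_n(x)\,m(dx).$$
For large $k$, cylinders are countable disjoint unions of such congruence classes. So it suffices to show that $e_n=0$ for all $n\ge0$.

Let $\mathcal E_n$ be the event that the root has a child $v$ with
$$H_{T_v}\equiv n+A\bmod t^k,\qquad H_T-h_{T_v}\equiv B\bmod t^{k+1}.$$
For $n>B_1$ this child is unique. Mecke's formula then gives $e_n=\int\phi(x)P_x(\mathcal E_n)\,m(dx)$.

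*Step 1: $\mathcal E_n$ can be read from $H$.* Let $\varepsilon$ be small in terms of $k,A,B$. Call a tree *good* if $|B_{k+3}|\le n^{3/2}$, and the vertices of $B_{k+3}$ with at least $\varepsilon n$ children have fewer than $(1+\varepsilon/2)n$ children in total.

Let $T\in\mathcal E_n$ and $T'$ be good, with $H_T\equiv H_{T'}\bmod t^{k+2}$. We claim that $T'\in\mathcal E_n$ when $n$ is large.

We have $H_1=n+B_1$ and $H_2\ge n^2$. By (3.1), some child $v'$ of the root of $T'$ has $n'$ children, where
$$n-2\sqrt n\le\frac{n^2-n^{3/2}}{n+B_1}\le n'\le n+B_1.$$
In both trees, all vertices of $B_{k+3}$ other than $v$ and $v'$ therefore have fewer than $\varepsilon n$ children. Write
$$\tilde A=H_{T_v}-n,\qquad \tilde B=H_T-h_{T_v},\qquad F=1/h_{T_v}=1-nt-t\tilde A.$$
Define $\tilde A',\tilde B',F'$ from $v'$ in the same way, with the same $n$. By (3.2), for $1\le j\le k$, the coefficient of $t^{j+1}$ in each of $\tilde A,\tilde A',\tilde B,\tilde B'$ is at most $4\varepsilon n$ times that of $t^j$.

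With $\Delta=\tilde B'-\tilde B$ we have $\Delta_0=0$ and
$$t(\tilde A-\tilde A')\equiv FF'\Delta\bmod t^{k+2},\qquad FF'=1-(n+n')t+(nn'-\tilde A_1-\tilde A_1')t^2+\cdots.\tag{3.3}$$
Suppose that the first nonzero coefficient of $\Delta$ is $\delta=\Delta_j$, with $j\le k$. The constants below do not depend on $\varepsilon$.

If $j\ge2$, the coefficient of $t^j$ in (3.3) gives $\delta=A_{j-1}-\tilde A'_{j-1}$. So $-B_j\le\delta\le A_{j-1}$, and $\tilde A'_{j-1}$ and $\tilde B'_j$ are bounded. The next coefficient gives
$$(n+n')\delta=\Delta_{j+1}-\tilde A_j+\tilde A_j'=O(\varepsilon n).$$
This is impossible for a nonzero integer $\delta$.

If $j=1$, then $\delta=n-n'=O(\sqrt n)$, $\Delta_2=O(\varepsilon n|\delta|)$ and $\Delta_3=O(\varepsilon n^2|\delta|)$. The coefficient of $t^2$ gives $\tilde A_1'=O(n|\delta|)$. The coefficient of $t^3$ then gives $(1+o(1))n^2\delta=O(\varepsilon n^2|\delta|)$, which is again impossible.

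Hence $\Delta\equiv0\bmod t^{k+1}$, and (3.3) gives $\tilde A'\equiv\tilde A\bmod t^k$. This proves the claim.

On good trees, $\mathcal E_n$ thus coincides with a cylinder event for $H$. Since $\phi\in\mathcal Z$, Lemma 3.1 gives
$$|e_n|\le C^nn^{-(1+\varepsilon/2)n}.\tag{3.4}$$

*Step 2: from large $n$ to all $n$.* By (3.4), $\Phi(z)=\sum_ne_nz^n$ is entire of order less than one. Separating the leaves from the other children gives
$$\sum_na_n(y)z^n=\mathrm e^{-d(y)+z\ell(y)}\sum_{s\le A_1}W_s(y)z^s,\qquad0\le W_s\le d^s.$$
By symmetry of $\kappa$, $\Phi$ is the integral of this expression against the bounded function $\Gamma[\phi P_\cdot(H\equiv B\bmod t^{k+1})]$. That function vanishes where $d=0$.

So $\Phi$ grows at most polynomially on $\Re z\le0$. By the Phragmén–Lindelöf principle the same holds on $\Re z\ge0$, and $\Phi$ is a polynomial. Since $d\le C\ell$, dominated convergence gives $\Phi(z)\to0$ as $z\to-\infty$. Therefore $\Phi=0$. ∎

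### 3.3. Recovering the tree

Let $\mathcal F$ be the $\sigma$-field on $Y$ generated by the null sets and the functions $\Gamma P_\cdot(H\in\mathcal C)$. It plays the role of the minimal invariant $\sigma$-algebra of [GR]. Conditional expectations refer to $m$.

**Proposition 3.3.** *We have $\mathcal Z=\{\phi\in L^\infty:\mathbb E[\phi\mid\mathcal F]=0\}$, and $\Gamma$ maps $L^1(\mathcal F)$ into itself. If $\phi\in\mathcal Z$, then $\int\phi(x)P_x\,m(dx)$ vanishes as a measure on rooted trees without types.*

*Proof.* Let $\phi\in\mathcal Z$. By Proposition 3.2, $\phi$ is orthogonal to every finite product of the generators of $\mathcal F$. So $\mathbb E[\phi\mid\mathcal F]=0$.

The series of the branches, reduced modulo $t^k$, form a Poisson process on a countable set with $\mathcal F$-measurable intensities. Hence each $P_\cdot(H\in\mathcal C)$ is $\mathcal F$-measurable. This gives the other inclusion.

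By the Hahn–Banach theorem, the functions $P_\cdot(H\in\mathcal C)$ span a dense subspace of $L^1(\mathcal F)$. The operator $\Gamma$ is bounded on $L^1$ and maps them into $L^1(\mathcal F)$, so it preserves $L^1(\mathcal F)$.

Induction on $R$, using the Poisson formula again, shows that $x\mapsto P_x(B_R\cong T)$ is $\mathcal F$-measurable for every $T$. The last assertion follows. ∎

Let $\chi$ equal $1$ on $X$ and $-1$ on $X'$. The difference of the two local limits is $\int\chi(x)P_x\,m(dx)$.

*Proof of Theorem 2.3.* Only the "if" direction needs proof. Put $\tau=\lambda y^2$ and $\xi_\tau=\langle\delta_o,(1+\mathbf A^2/\tau)^{-1}\delta_o\rangle\in(0,1]$. Then $G_\lambda(u,\mathrm iy)=\mathbb E\,\mathrm e^{-u\xi_\tau/y}$, so $\xi_\tau$ has the same law in both models. Moreover,
$$\Big|(-\tau)^j\Big(\xi_\tau-\sum_{i<j}M_i(-\tau)^{-i}\Big)-M_j\Big|\le M_{j+1}/\tau .$$
If $M_1,\dots,M_{k+1}<\tau/2$, successive rounding therefore recovers $M_1,\dots,M_k$ from $\xi_\tau$. This event has probability tending to one as $\tau\to\infty$. So $h$ has the same law in both models, that is, $\chi\in\mathcal Z$. Now apply Proposition 3.3. ∎

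## 4. The tail of the spectrum: Proofs of Theorems 2.1 and 2.2

Assume throughout this section that the two models have the same $\mu_\lambda$.

### 4.1. Reduction to a single identity

Let $\psi=\mathbb E[\chi\mid\mathcal F]$. The self-adjoint operator $\Gamma$ preserves $L^2(\mathcal F)$, so it commutes with conditional expectation. From $\Gamma\chi=\chi d$ we get $\Gamma\psi=\psi d$. Hence
$$\iint\kappa(x,y)(\psi(x)-\psi(y))^2\,m(dx)m(dy)=0,\tag{4.1}$$
so $\psi$ is constant along edges.

Put $Q^\pm=\int\psi^\pm(x)P_x\,m(dx)$. By Proposition 3.3 applied to $\chi-\psi$, the difference of the two local limits is $Q^+-Q^-$. Let $\mu^\pm$ be the $Q^\pm$-integral of the spectral measure of $\mathbf A$ at the root. Then $\mu^+=\mu^-$.

From now on all integrals are over the invariant set $Y_0=\{\psi\ne0\}$. Let $b$ be the essential supremum of $d$ on $Y_0$. If $Y_0$ is null or $b=0$, then $Q^+$ and $Q^-$ are equal multiples of the one-vertex tree, and the local limits agree. **We assume $b>0$ and derive a contradiction.**

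We use the following fact repeatedly:
$$\text{for every }c>0\text{ there is }c'>0\text{ with }\Gamma\mathbf 1_{\{d\ge c'\}}\ge c/2\text{ a.e. on }\{d\ge c\}.\tag{4.2}$$
Indeed, $\Gamma\mathbf 1_{\{d=0\}}$ has integral zero, and $\Gamma\mathbf 1_{\{0<d<c'\}}\le\|\kappa\|_\infty\,m(0<d<c')$.

Let $\alpha$ be a class of series modulo $t^k$, and put $p_\alpha(x)=P_x(h\in\alpha)$. An *$(n,\alpha)$-broom* is a tree with $Z_1=n$ and $Z_2=1$, in which the subtree of the unique grandchild has $h\in\alpha$. By (3.1), this property depends only on $H\bmod t^{k+1}$, or equivalently on $M_1,\dots,M_{k+1}$. Its $P_x$-probability is
$$\mathrm e^{-d(x)}\frac{\ell(x)^{n-1}}{(n-1)!}\,\Gamma(\mathrm e^{-d}\Gamma p_\alpha)(x).\tag{4.3}$$

**Lemma 4.1.** *The following is impossible. There is $c>0$ such that, for every $k\ge1$, there is a sequence of pairs $\omega^\pm\ge0$, supported in $\{\pm\psi>0\}$ and with $\Omega=\int(\omega^++\omega^-)\,dm\in(0,\infty)$, for which*
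$$\int_{\{d\ge c\}}(\omega^++\omega^-)\,dm\ge\Omega/2\tag{4.4}$$
*and, for every class $\alpha$ modulo $t^k$,*
$$W^+_\alpha-W_\alpha^-=o(\Omega),\qquad\text{where }W^\pm_\alpha=\int\omega^\pm\,\Gamma(\mathrm e^{-d}\Gamma p_\alpha)\,dm.\tag{4.5}$$

*Proof.* The functions $g^\pm=\Gamma(\mathrm e^{-d}\Gamma\omega^\pm)/\Omega$ are nonnegative, bounded by $b\|\kappa\|_\infty$, and supported in $\{\pm\psi>0\}$. By (4.2) and (4.4), $\int(g^++g^-)\,dm\ge c''$ for some $c''>0$ independent of $k$. The pairs with these properties form a weak-* compact subset of $(L^\infty)^2$.

By (4.5), this set contains a pair with $\int(g^+-g^-)p_\alpha\,dm=0$ for all $\alpha$ modulo $t^k$. These conditions are closed and nested in $k$, so one pair satisfies all of them. For that pair, $g^+-g^-\in\mathcal Z$. But $\operatorname{sgn}\psi$ is $\mathcal F$-measurable and $\int(g^+-g^-)\operatorname{sgn}\psi\,dm\ge c''$. This contradicts Proposition 3.3. ∎

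### 4.2. Hubs

Let $\varepsilon_0\in(0,0.1)$ be the constant chosen in the Appendix. Given $D$ and $R$, call a vertex *heavy* if its degree is at least $\varepsilon_0D$. Call it *regular* if its ball of radius $3R$ is a tree with at most $D^{3/2}$ vertices, whose heavy vertices have total degree at most $1.01D$.

A *hub* is a rooted tree whose root is regular and has degree at least $0.9D$. For a hub, let $\rho$ be the square of the largest eigenvalue of $B_R$. By Lemma 3.1, the event that the root is not regular has $Q^\pm$-measure at most $D^{-1.005D}$ for large $D$.

**Lemma 4.2 (Tail of the spectrum).** *Fix $K\ge1$ and $R\ge2K+8$. For large $D$ and all $s\ge0.97D$,*
$$Q^\pm(\text{hub},\,\rho>s+D^{-K})-D^{-1.005D}\le\mu^\pm\big((\sqrt s,\infty)\big)\le Q^\pm(\text{hub},\,\rho>s-D^{-K})+D^{-1.005D}.$$

The proof is in the Appendix.

**Corollary 4.3.** *Fix $K\ge1$ and $R=2K+10$. Let $\mathcal E$ be an event consisting of hubs with $\rho\in[0.98D,2D]$. Let $\mathcal E^*$ be the set of hubs whose $\rho$ is within $D^{-K}$ of $\rho(\mathcal E)$. For large $D$,*
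$$Q^\pm(\mathcal E)\le Q^\mp(\mathcal E^*)+D^{-1.001D}.$$

*Proof.* The set $\rho(\mathcal E)$ is finite, and its $D^{-K}$-neighbourhood has at most $2D^{K+1}$ components. Apply Lemma 4.2, with $K+1$ in place of $K$, near both ends of each component. Then use $\mu^+=\mu^-$ and sum. ∎

For a hub, all series and branches will refer to the finite tree $B_R$. This does not change $H_j$ for $j<R$. The non-root vertices of $B_R$ have at most $\Delta$ children for some $\Delta\le0.11D$. Since $\rho\ge Z_1\ge0.9D$ and $1/\rho$ is a pole of $h$, (3.1) and (3.2) give
$$\rho=H(1/\rho)=Z_1+\sum_{j\ge1}H_j\rho^{-j},\qquad0\le\rho-Z_1\le\frac{Z_2}{\rho-4\Delta}.\tag{4.6}$$
Given $Z_1\le D$, the variable $Z_2$ is dominated by a Poisson variable of mean $bD$. So, conditionally,
$$\mathbb P(Z_2\ge yD)\le \mathrm e^{-bD}(\mathrm eb/y)^{yD}\qquad(y>b).\tag{4.7}$$
Once $\omega^\pm$ have been chosen, we call an event *negligible* if its $Q^\pm$-measures are $o(\Omega)$.

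### 4.3. Small degrees: Proof of Theorem 2.2

Here $b<1/\mathrm e$. Let $D\to\infty$ and put $\omega^\pm=\psi^\pm \mathrm e^{-d}\ell^{D-1}/(D-1)!$. Since $\ell\ge \mathrm e^{-b}d$ on $Y_0$,
$$\Omega\ge(b\mathrm e^{-b})^D\mathrm e^{-o(D)}/D!,$$
and (4.4) holds for any $c<b\mathrm e^{-b}$. By (4.3), $W_\alpha^\pm$ is the $Q^\pm$-measure of the $(D,\alpha)$-brooms.

Fix $\alpha$ modulo $t^k$, take $K=k+1$, and let $\varepsilon$ be small. Let $\mathcal E$ consist of the $(D,\alpha)$-brooms that are hubs and in which all non-root vertices of $B_R$ have fewer than $\varepsilon D$ children. By Lemma 3.1, the other brooms are negligible. On $\mathcal E$ we have $D\le\rho\le D+O(1/D)$.

Let $T'\in\mathcal E^*$, and choose $T\in\mathcal E$ with $|\rho-\rho'|\le D^{-K}$. By (4.6), the root of $T'$ has degree $D-j$, where $0\le j=O(\sqrt D)$. By Lemma 3.1, outside a negligible event its other vertices in $B_R$ have fewer than $\varepsilon D$ children.

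If $j\ge1$, then (4.6) forces $Z_2\ge j(1-5\varepsilon)D$. Take $\varepsilon$ so small that $\mathrm eb<1-5\varepsilon$. By (4.7), there is $\vartheta<1$ such that this case has measure at most
$$\sum_{j\ge1}2\Big(\frac Db\Big)^j\frac{b^D}{D!}\,\mathrm e^{-bD}\vartheta^{jD}=o(\Omega).$$

If $j=0$, then (4.6) gives $\sum_{i\ge1}(H_i'-H_i)\rho^{-i}=O(D^{-K})$. Suppose that the first nonzero difference is $\delta=H_i'-H_i$, with $i\le k$. By (3.2),
$$|\delta|\le5\varepsilon(2H_i+|\delta|)+o(1).$$
Since $H_i$ depends only on $\alpha$, this is impossible for small $\varepsilon$. So $T'$ is a $(D,\alpha)$-broom.

Corollary 4.3 now gives $W_\alpha^\pm\le W_\alpha^\mp+o(\Omega)$. This is (4.5), which contradicts Lemma 4.1. ∎

### 4.4. A consequence of tameness

Assume A.2 for both models. For $g\in L^1(m)$ with $\int g\,dm>0$, define the mean series
$$\bar h_g=\frac{\int g(y)\,\mathbb E_y[h]\,m(dy)}{\int g\,dm},\qquad\bar h_x=\bar h_{\kappa(x,\cdot)}.$$
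Given the root type $x$ and the degree of the root, the branches are independent and have mean series $\bar h_x$. Each coefficient of $\mathbb E_y[h]$ is bounded in $y$.

For real series $p,p'$ with constant term one, put
$$\operatorname{dist}_K(p,p')=\max_{j\le K}\operatorname{dist}\big((p'/p)_j,\mathbb Z\big).$$
The integer series with constant term one form a multiplicative group. So, on sets of series with bounded coefficients, $\operatorname{dist}_K$ is symmetric and satisfies the triangle inequality up to constant factors.

**Lemma 4.4.** *There are $\gamma>0$, $k_0$ and a finite set $\mathcal B\subset(0,\gamma\wedge\frac1{12}]$ with the following property. For every $K\ge k_0$ there are $\beta\in\mathcal B$, a constant $C$ and, for infinitely many $D$, sets $Y_D\subset Y_0\cap\{d\ge b/2\}$ such that:*

(a) $\int_{Y_0\setminus Y_D}d^D\,dm\le2\mathrm e^{-D^\gamma}\int d^D\,dm$.

(b) *If $x,x'\in Y_D$ and $\operatorname{dist}_K(\bar h_x,\bar h_{x'})\le D^{-3\beta/4}$, then*
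$$\operatorname{dist}_K(\bar h_x,\bar h_{x'})\le C\big(\operatorname{dist}_{k_0}(\bar h_x,\bar h_{x'})+D^{-2\beta}\big).$$

*Proof.* Apply A.2 to $Y_0\cap X$ and $Y_0\cap X'$, omitting a part on which $d$ vanishes. Use common values of $r$ and $\gamma\le1/3$. Let $Y_D$ consist of the non-exceptional types with $d\ge b/2$. Then (a) holds.

Multiply the two analytic families by $\lambda$, and let $\mathcal A$ be the set of $\bar h_g$ for their members with $\int g\,dm\ge b/4$. For $x\in Y_D$, the first $K$ coefficients of $\bar h_x$ are within $O(D^{-\gamma})$ of those of a point of $\mathcal A$, or of one of at most $2r$ series $y_i$ that depend on $D$.

The functions $\sin\big(\pi(\bar h_{g(\xi')}/\bar h_{g(\xi)})_j\big)$, $j\ge1$, are analytic on a common neighbourhood of the compact set that parametrises $\mathcal A^2$. Cover this set by finitely many closed cubes inside the neighbourhood. By Frisch's theorem [Fr], the ring of germs of real-analytic functions along a closed cube is Noetherian. So there is $k_0$ such that, on each cube, the first $k_0$ of these functions generate an ideal containing all of them. Hence
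$$\operatorname{dist}_K\le C_K\operatorname{dist}_{k_0}\quad\text{on }\mathcal A^2,\text{ for every }K.\tag{4.8}$$

There are at most $r_1=2r(2r+1)$ numbers $\operatorname{dist}_K(y_i,y_l)$ and $\operatorname{dist}_K(y_i,\mathcal A)$. Let $\mathcal B=\{\gamma4^{-i}:1\le i\le r_1+1\}$. The intervals $(D^{-2\beta},D^{-\beta/2}]$, $\beta\in\mathcal B$, are disjoint, so one of them contains none of these numbers. One value of $\beta$ works for infinitely many $D$.

Let $x,x'$ be as in (b). If their series are close to $y_i$ and $y_l$, then $\operatorname{dist}_K(y_i,y_l)=O(D^{-3\beta/4})$. This distance is then at most $D^{-2\beta}$, which gives (b). Otherwise one series is close to $\mathcal A$. The same reasoning places both within $O(D^{-2\beta})$ of $\mathcal A$ in $\operatorname{dist}_K$, and (4.8) gives (b). ∎

### 4.5. Proof of Theorem 2.1

Fix $k\ge1$. Choose $K\ge2k_0+2$ with $\beta K\ge3k+24$ for all $\beta\in\mathcal B$, and put $R=2K+10$. Take $\beta$ and $D\to\infty$ from Lemma 4.4, and set
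$$n=\lfloor D^{(1-\beta)/K}\rfloor,\qquad\theta=n^{-k-5},\qquad\Pi_D=\frac1{D!}\int d^D\,dm.$$
Fix an integer $a>1+\sup|(\bar h_{x'}/\bar h_x)_2|$, where the supremum is over types with $d\ge b/2$. A small $\varepsilon$ is chosen last, and constants in $O(\cdot)$ do not depend on it.

**Step 1: The test trees.** Fix a class $\alpha$ modulo $t^k$. We plant three branches:

1. an $(n,\alpha)$-broom;
2. a star with $2n$ leaves;
3. a root with $3n-a$ children, each of which has $a$ children, all leaves.

Let $q_2(x)$ and $q_3(x)$ be the intensities of the last two kinds of branch at a vertex of type $x$. Put
$$\omega^\pm=\mathrm e^{-d}\frac{\ell^{n-1}}{(n-1)!}\,\Gamma\Big(\mathbf 1_{Y_D}\psi^\pm \mathrm e^{-d}\frac{d^{D-3}}{(D-3)!}\,q_2q_3\Big).$$
By Mecke's formula and (4.3), $W^\pm_\alpha$ is the $Q^\pm$-integral of the number of such triples of branches, over trees with root type in $Y_D$ and root degree $D$.

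By (4.1), for almost every $x$ with $d(x)\ge b/2$, the level set of $\psi$ through $x$ has measure at least $b/(2\|\kappa\|_\infty)$. So $\psi$ takes finitely many values on $Y_0\cap\{d\ge b/2\}$, and $|\psi|$ is bounded below there. By (4.2), on the same set,
$$\Gamma(\mathrm e^{-d}\ell^{n-1})\ge c_0^n,\qquad q_2q_3\ge c_0^nn^{-5n},$$
with $c_0>0$ independent of $k$. The first bound gives (4.4) for any $c<c_0$. Together they give
$$\Omega\ge C^{-n}n^{-6n}\,\Pi_D.\tag{4.9}$$

Call a branch of $B_R$ *small* if it has at most $n^{1/10}$ vertices, and *large* otherwise. Consider the condition
$$\Big|\sum_{\text{small branches}}M_j-D(\bar h_x)_j\Big|\le D^{2/3}\qquad(0\le j\le K+1),\tag{4.10}$$
where $x$ is the root type. For small branches, these $M_j$ are at most $D^{1/9}$. By Lemma 3.1(a), omitting the large branches changes the expected sum by $o(1)$. So, for $D+O(1)$ independent branches, Hoeffding's inequality shows that (4.10) fails with probability at most $\exp(-cD^{1/9})$.

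Let $\mathcal E$ be the set of hubs with the following properties:

- the root has type in $Y_D$ and degree $D$;
- the three planted branches are present;
- the subtree of the grandchild in the broom has at most $\log n$ vertices in $B_R$;
- all other branches are small, and (4.10) holds.

The last two requirements have conditional probability $1-o(1)$, uniformly in the types, and they make the triple unique. Irregular roots are negligible by (4.9). Therefore
$$Q^\pm(\mathcal E)\ge W_\alpha^\pm-o(\Omega).\tag{4.11}$$

On $\mathcal E$ we have $D\le\rho\le D+O(1)$. The measures $\nu$ of the planted branches have the form $c_i\delta_{u_i}+\sigma_i$, where
$$u_1=n+O(1/n),\quad u_2=2n,\quad u_3=3n,\qquad c_1=1-O(n^{-2}),\quad c_2=1,\quad c_3=1-\frac a{3n},\tag{4.12}$$
and every fixed moment of $\sigma_i$ is $O(1/n)$.

For $i=2,3$ this follows from $h=1/(1-2nt)$ and $h=(1-at)/(1-3nt)$. For the broom, $\nu$ has mean $n$ and variance $1$. By interlacing, all its atoms but one lie in $[0,\log n]$, and the claim follows.

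**Step 2: Discarding atypical competitors.** We claim that, outside a negligible event, every $T'\in\mathcal E^*$ has these properties:

(C1) the root has degree $D'=D+O(1)$ and type $x'\in Y_D$;

(C2) there are at most $n$ large branches, and (4.10) holds;

(C3) the non-root vertices of $B_R$ with at least $\varepsilon n$ children have at most $(6+\varepsilon)n$ children in total.

First, $D'\le\rho'\le D+O(1)$. If $D'=D-j$ with $j\ge1$, then (4.6) gives $Z_2\ge jD/3$. The event $D'=D-j$ has measure at most $(CD)^j\Pi_D$, because $\int d^{i+1}dm\ge c\int d^i\,dm$ for $i\ge1$. By (4.7) and (4.9), all $j$ above a fixed constant are together negligible. Lemma 4.4(a) and $D^\gamma\ge n^2$ then give (C1).

Given (C1), the probability of more than $n$ large branches is at most $(CD\mathrm e^{-n^{1/10}/C})^n$. The failure of (4.10) was bounded above, and $D^{1/9}\ge n^2$. By Lemma 3.1(b), (C3) fails with probability at most $C_\varepsilon^nn^{-(6+\varepsilon)n}$. All three events are negligible by (4.9).

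Consider the forest of branches of $T'$. At most $(6+2\varepsilon)n$ of its edges meet the vertices in (C3). The squares of the positive eigenvalues of this subforest sum to its number of edges. The remaining edges form a matrix of norm at most $2\sqrt{\varepsilon n}$. By Weyl's inequality,
$$\text{any four or fewer positive eigenvalues of the forest have squares summing to at most }(6+25\sqrt\varepsilon)n.\tag{4.13}$$

Fix such a tree $T'$, and a tree $T\in\mathcal E$ with root type $x$ and $|\rho-\rho'|\le D^{-K}$. We will show that $D'=D$ and that $T'$ also has the three planted branches.

**Step 3: The carries.** Let $J$ and $J'$ be the sums of the measures $\nu$ over the large branches of $T$ and $T'$. We use the same letters for their moment series. Both measures have mass at most $n$, and all branch measures are supported in $[0,9n]$. Hence
$$J_j,J_j'=O(n^{j+1}),\qquad n^{K+2}=o(D^{1-3\beta/4}),\qquad n^{k_0+1}\le D^{2/3}.\tag{4.14}$$
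In particular $H_j,H_j'=O(D)$ for $j\le K+1$. In the rest of this step, estimates on series refer to the coefficients of $t^0,\dots,t^K$.

The series
$$U=\frac{1-tH'}{1-tH}$$
has **integer** coefficients, with $U_0=1$ and $U_1=D-D'$. Put $V=(1-tH)/(1-\rho t)$. Its numerator vanishes at $t=1/\rho$ by (4.6), so
$$V_j=\sum_{i\ge j}H_i\rho^{j-1-i}=H_j/\rho+O(1/D).$$
The same holds for $V'=(1-tH')/(1-\rho't)$. Also $(1-\rho't)/(1-\rho t)=1+O(1/D)$, because $|\rho-\rho'|\le D^{-K}$. It follows that
$$U=H'/H+O(1/D).$$
Thus $U=O(1)$ and $H'=UH+O(1)$. Inserting (4.10) gives
$$D(\bar h_{x'}-U\bar h_x)=UJ-J'+O(D^{2/3}).\tag{4.15}$$

By (4.14), the coefficients of $\bar h_{x'}/\bar h_x-U$ are $o(D^{-3\beta/4})$, and the first $k_0$ of them are $O(D^{-1/3})$. In particular $|U_2|<a$. Lemma 4.4(b) improves the bound on all these coefficients to $O(D^{-2\beta})$. Returning to (4.15), we obtain $J'=UJ+O(D^{1-2\beta})$.

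Put $\hat U(t)=\sum_{j\le K}U_jt^j$ and $\tilde c_i=c_i\hat U(1/u_i)$. Since $D^{1-2\beta}=O(n^{K-\beta K})$, (4.12) yields
$$\int(s/n)^jJ'(ds)=\sum_{i=1}^3\tilde c_i(u_i/n)^j+O(\theta^3n^{-3})\qquad(K-6\le j\le K).\tag{4.16}$$

**Step 4: Locating three branches.** Use (4.16) to integrate the polynomials
$$p(s)=(s/n)^{K-6}\prod_{i=1}^3\Big(\frac{s-u_i}n\Big)^2,\qquad p_i(s)=\frac{n^2p(s)}{(s-u_i)^2},$$
which are nonnegative on $[0,\infty)$. This gives
$$\int p\,dJ'=O(\theta^3n^{-3}),\qquad\int p_i\,dJ'=\tilde c_ip_i(u_i)+O(\theta).$$
Outside $I_i=[u_i-\theta,u_i+\theta]$ we have $p_i\le n^2\theta^{-2}p$. Inside it, $p_i=p_i(u_i)(1+O(\theta))$, and $p_i(u_i)$ is of order one. Since $J'$ is positive,
$$J'(I_i)=\tilde c_i+O(\theta)=1+O(1/n).$$

So each $I_i$ contains the square of a positive eigenvalue of the forest. These three squares sum to $6n+o(1)$. By (4.13), every other positive eigenvalue, counted with multiplicity, has square at most $\varepsilon'n$, where $\varepsilon'=26\sqrt\varepsilon$.

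Each $I_i$ therefore contains a single atom, coming from a single branch. The three branches are distinct, because each atom has mass close to one. Their measures are $c_i'\delta_{u_i'}+\sigma_i'$, where
$$c_i'=c_i\hat U(1/u_i)+O(\theta),\qquad u_i'=u_i+O(\theta),\tag{4.17}$$
and $\sigma_i'$ has mass $1-c_i'=O(1/n)$ and support in $[0,\varepsilon'n]$.

**Step 5: The carries vanish.** Since $c_2'\le1$, we have $U_1\le0$. The first moment of the third branch is an integer. By (4.17) it equals
$$3n-a+U_1+\frac{U_2-aU_1}{3n}+\int s\,\sigma_3'(ds)+O(n^{-2}).$$
The integral is nonnegative and $O(\varepsilon')$. For small $\varepsilon$, the last three terms must therefore sum to zero, and so $U_2\le aU_1$. As $|U_2|<a$, we conclude that $U_1=0$. Thus $D'=D$.

Suppose next that the first index $j\ge1$ with $U_j\ne0$ satisfies $2\le j\le k+4$. Then $\sigma_2'$ has mass $(1+o(1))|U_j|(2n)^{-j}$. The first moment of the second branch is
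$$2n+U_j(2n)^{1-j}\big(1+O(\varepsilon')+o(1)\big),$$
which is not an integer. So $U_1=\dots=U_{k+4}=0$, and (4.17) gives $c_i'=c_i+O(\theta)$.

**Step 6: Identifying the branches.** Fix $i$, and let $M_j$ and $M_j'$ be the walk counts of the corresponding branches of $T$ and $T'$. For $j\le k+3$,
$$M_j'-M_j=\int s^j\,\sigma_i'(ds)+O(1/n).$$
If the moment of $\sigma_i'$ of order $j-1$ is $O(1/n)$, then that of order $j$ is $O(\varepsilon')$. For small $\varepsilon$ the integer $M_j'-M_j$ must vanish, and then the moment of order $j$ is $O(1/n)$ as well. By induction, $M_j'=M_j$ for all $j\le k+3$.

The first branch of $T'$ is therefore an $(n,\alpha)$-broom. The second has $Z_1=2n$ and $Z_2=0$, so it is the star. For the third, (3.1) gives $Z_1=3n-a$ and $\sum_v(c_v-a)^2+Z_3=0$, so it is the third planted tree.

Hence $Q^\pm(\mathcal E^*)\le W_\alpha^\pm+o(\Omega)$. Together with (4.11) and Corollary 4.3, this gives (4.5), which contradicts Lemma 4.1. ∎

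## 5. Appendix

*Proof of Lemma 3.1.* The tree is dominated by a single-type Poisson tree of mean $\|d\|_\infty$. The size of its first $R$ generations has finite exponential moments, which proves (a).

On the event in (b), there are $r\le c/\varepsilon+1$ distinct vertices with at least $n_1,\dots,n_r$ children, where $n_i\ge\varepsilon n$ and $cn\le\sum n_i\le2cn+2$. There are polynomially many choices for the $n_i$ and for the trees containing these vertices. Their paths to the roots form one of boundedly many shapes, and each vertex has at least $n_i-r$ children off these paths.

By Mecke's formula, the expected number of such configurations, with the further children unordered, is at most $C^n/\prod_i(n_i-r)!\le C_1^nn^{-cn}$. ∎

*Proof of Lemma 4.2.* We have $\psi^\pm=\int_0^1\mathbf 1_{\{\psi^\pm>y\}}dy$, and each level set is invariant by (4.1). So it suffices to treat $\mathbf 1_S$ in place of $\psi^\pm$, with bounds uniform over invariant sets $S$.

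Take $\lfloor Nm(S)\rfloor$ vertices with independent types from the normalised measure on $S$, and edge probabilities $\kappa/N$. After division by $N$, the expected counts of rooted balls and of eigenvalues converge to $\int_SP_x\,m(dx)$ and to its spectral measure [BJR, BL]. We keep $D$ fixed as $N\to\infty$.

*A norm bound.* A union bound gives $k_1=k_1(\|\kappa\|_\infty)$ such that, with probability tending to one, every set of $j$ vertices spans at most $k_1j$ edges, for all $j$. Every subgraph then has an orientation with out-degrees at most $2k_1$. If its maximum degree is $\Delta$, the Schur test bounds its norm by $2\sqrt{2k_1\Delta}$. Choose $\varepsilon_0$ with $2\sqrt{2k_1\varepsilon_0}\le10^{-3}$.

*Pruning.* Delete all edges at irregular vertices. By interlacing, the number of eigenvalues above any positive level changes by at most the number of these vertices. Only the radius-$R$ balls of vertices within distance $R$ of an irregular vertex can change. By Lemma 3.1 with radius $4R$, the expected number of affected vertices is at most $(C^DD^{-1.009D}+o(1))N$. We may therefore work with the pruned graph, whose adjacency matrix we call $\mathbf A$.

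*Stars.* Let $\mathbf A_*$ consist of the edges that join a heavy vertex to a non-heavy vertex with no other heavy neighbour. These edges form disjoint stars. By regularity, at most $2/\varepsilon_0$ edges at each heavy vertex lie outside $\mathbf A_*$. So $\mathbf A-\mathbf A_*$ has maximum degree at most $\varepsilon_0D$, and
$$\|\mathbf A-\mathbf A_*\|\le10^{-3}\sqrt D.$$

Let $v$ range over the vertices of degree at least $0.9D$. Their balls of radius $R+1$ are disjoint, and all other degrees in these balls are at most $0.11D$. Let $\phi_v$ be the unit Perron vector of $B_R(v)$, with eigenvalue $\sqrt{\rho_v}\ge\sqrt{0.9D}$. Let $s_v$ be the unit Perron vector of the star at $v$.

On the orthogonal complement of $s_v$ in this ball, $\mathbf A_*\le\sqrt{0.11D}$. The eigenvalue equation then shows that the component of $\phi_v$ orthogonal to $s_v$ has norm at most $2\cdot10^{-3}$. So a unit vector $\xi$ orthogonal to all $\phi_v$ satisfies $\sum_v\langle\xi,s_v\rangle^2\le4\cdot10^{-6}$, and
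$$\langle\xi,\mathbf A\xi\rangle\le\sqrt{0.9D}+4\cdot10^{-6}\sqrt{1.01D}+10^{-3}\sqrt D<\sqrt{0.95D}.\tag{5.1}$$

*Decay.* The value of $\phi_v$ at a non-root vertex is at most $2/\sqrt{\rho_v}$ times its value at the parent. This follows from the eigenvalue equation by induction from the leaves, because $0.22D/\rho_v\le1/2$.

The residuals $(\mathbf A-\sqrt{\rho_v})\phi_v$ are supported on the disjoint spheres of radius $R+1$. They have norm at most $D(3/\sqrt D)^R\le D^{-K-2}$. Therefore $\mathbf A$ is within $2D^{-K-2}$, in norm, of the direct sum of $\operatorname{diag}(\sqrt{\rho_v})$ and its compression to the orthogonal complement of the $\phi_v$.

By (5.1) and Weyl's inequality, for $s'\ge0.96D$ the number of eigenvalues above $\sqrt{s'}$ lies between $\#\{v:\rho_v>s'+D^{-K}/2\}$ and $\#\{v:\rho_v>s'-D^{-K}/2\}$. Take expectations and let $N\to\infty$, using continuity points $s'$ within $D^{-K}/2$ of $s$ on either side. This proves the lemma. ∎

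## References

[ADK] J. Alt, R. Ducatez and A. Knowles. Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs. *Ann. Probab.* 51 (2023).

[AHM] L. Avena, R. S. Hazra and N. Malhotra. Limiting spectra of inhomogeneous random graphs. arXiv:2312.02805.

[BBK] F. Benaych-Georges, C. Bordenave and A. Knowles. Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.* 47 (2019).

[BCL] P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.* 39 (2011).

[BJR] B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31 (2007).

[BKN] Á. Backhausz, C. Kuehn and S. B. van der Niet. Graphons, geometry, and dynamics: forward and inverse perspectives. arXiv:2605.02514.

[BL] C. Bordenave and M. Lelarge. Resolvent of large random graphs. *Random Structures Algorithms* 37 (2010).

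[CHHS] A. Chakrabarty, R. S. Hazra, F. den Hollander and M. Sfragara. Spectra of adjacency and Laplacian matrices of inhomogeneous Erdős–Rényi random graphs. arXiv:1807.10112.

[Fr] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4 (1967).

[GR] J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica* 42 (2022).

[HHL] J. Hladký, E. K. Hng and A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.

[HM] E. Hiesmayr and T. McKenzie. The spectral edge of constant degree Erdős–Rényi graphs. arXiv:2309.11007.

[KS] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12 (2003).

[KSV] O. Khorunzhy, M. Shcherbina and V. Vengerovsky. Eigenvalue distribution of large weighted random graphs. *J. Math. Phys.* 45 (2004).

[NS] A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability.* Cambridge University Press, 2006.

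[Sch] A. J. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, Academic Press, 1973.

[SFM] S. de Siqueira Santos, A. Fujita and C. Matias. Spectral density of random graphs: convergence properties and application in model fitting. *J. Complex Netw.* 9 (2021).

[Zhu] Y. Zhu. A graphon approach to limiting spectral distributions of Wigner-type matrices. arXiv:1806.11246.
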